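# A Direct Convergence Proof for Decentralized and Lifelong-Adaptive Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeLAMA algorithm of Tang et al., agents infer a collaboration graph and then exchange models along it. The main theorem about this algorithm states that $O(\log(1/\epsilon))$ exchanges give squared error at most $\epsilon$. In this paper, we prove that theorem with one chain of inequalities, which pairs the error equation with the error and applies $2x^\top y\le\|x\|^2+\|y\|^2$. The proof needs no auxiliary lemma, no eigenvalues and no estimate of an inverse. Its constants are explicit and can be bounded by the hyperparameters alone. The same pairing proves the accompanying bound on the smoothed collaboration graph, with a smaller constant. A six-agent example shows that the one-step Frobenius contraction asserted in the original proof is false, so our argument also closes a gap.

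## 1 Introduction

Agents that learn without a server pay for every message they send. A guarantee for such a system should therefore say how many rounds of communication a given accuracy costs. Tang et al. [1] give one for DeLAMA, in which each agent stores a quadratic summary of its past tasks, chooses collaborators, and repeatedly solves a local linear system involving their models. Their Theorem 3 states that the last step converges linearly. It is the communication guarantee announced in their abstract, and we take it as their main theorem.

The available proofs raise two issues. First, the proof in [1] passes through a Kronecker product, a comparison matrix, eigendecompositions and Gershgorin's theorem. It then uses an eigenvalue bound for a nonsymmetric matrix as an operator-norm bound, which is not valid. Second, the simplest correct proof we know is the classical maximum-norm argument, given for this type of objective by Almeida and Xavier [2]. It has two stages: a lemma bounds the inverse of each local system, and a second estimate propagates the worst error through the graph.

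To avoid both issues, we invert nothing. We multiply each agent's error equation by its error and add the results. The sum already says that a weighted squared error contracts.

This gives: 1) the main theorem of [1] at full strength, from any initialization and with explicit constants; and 2) its other convergence result, the graph approximation bound [1, Theorem 2], without the derivative-dependent factor. Theorem 1 of [1] concerns the choice of a Taylor expansion point. We neither use nor treat it.

**Section 2** fixes the setting and compares the proofs. **Section 3** recalls the algorithm, and **Section 4** states the theorems. **Section 5** works out the example. **Section 6** discusses related work, and **Section 7** concludes. The complete proofs are in **Appendix A**.

## 2 Problem Formulation

### 2.1 Task Setting

We fix one timestamp and drop it from the notation. There are $N$ agents with models $\theta_i\in\mathbb R^p$. Vector norms are Euclidean. For $\Theta=(\theta_1,\dots,\theta_N)$ we write $\|\Theta\|_F^2=\sum_i\|\theta_i\|^2$.

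Let $\mathcal E$ be the nonempty set of ordered pairs $(i,j)$, $i\ne j$, that can communicate. Links are two-way, as in [1], and the network need not be connected. A collaboration graph is a nonnegative matrix $W$ supported on $\mathcal E$, with degrees $d_i=\sum_jW_{ij}$. The hyperparameters are $\lambda_1\ge0$ and $\lambda_2,\lambda_3,m>0$.

### 2.2 Relations to Previous Proofs

**Table 1** lists what each argument needs to obtain a contraction from the error equation.

**Table 1.** Ingredients of the contraction step.

| Proof | Bounds an inverse | Uses eigenvalues | Other ingredients |
|---|---|---|---|
| Original [1] (has a gap) | yes | yes | Kronecker product, comparison matrix, Gershgorin's theorem |
| Maximum norm [2] | yes | no | Cauchy–Schwarz, triangle inequality, maximum over neighbors' errors |
| Weighted norm, scalar blocks [3] | yes | yes | bound on the spectral radius, similarity to a symmetric matrix |
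| This paper | no | no | $2x^\top y\le\lVert x\rVert^2+\lVert y\rVert^2$ |

The maximum-norm proof is already short, so the saving over it is smaller than the saving over [1]. Its lemma begins by pairing a local equation with the unknown. We show that this first move, summed over the network, is enough, and that the second stage can be dropped.

## 3 Optimization for Decentralized and Lifelong-Adaptive Collaborative Learning

This section recalls the three steps of the algorithm of [1].

### 3.1 Local Learning

Agent $i$ summarizes its past losses by the quadratic $\frac12\theta^\top A_i\theta-b_i^\top\theta$, where $A_i$ is an average of their Hessians. It starts from $\theta_i^0=(A_i+2\lambda_1I)^{-1}b_i$. We assume only that
$$
A_i+2\lambda_1I\succeq2\mu I\quad\text{for some }\mu>0\text{ and all }i. \tag{1}
$$
The analysis in [1] uses convex losses and $\lambda_1>0$. In that case $A_i\succeq0$, and (1) holds with $\mu=\lambda_1$. Condition (1) also covers $\lambda_1=0$ with positive definite $A_i$.

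### 3.2 Collaborative Relational Inference

Let $\delta_{ij}=\|\theta_i-\theta_j\|^2$ for the current models. The graph problem is
$$
\min_{W\ge0}\ \sum_{(i,j)\in\mathcal E}\left(\lambda_2\delta_{ij}W_{ij}+\lambda_3W_{ij}^2\right)\quad\text{s.t.}\quad\sum_{(i,j)\in\mathcal E}W_{ij}=m. \tag{2}
$$
Put $u_{ij}(z)=-(\lambda_2\delta_{ij}+z)/(2\lambda_3)$. For $b>0$, let $h_b(v)=(\sqrt{v^2+b}+v)/2$, a smoothing of $\operatorname{ReLU}(v)=\max(v,0)$. The exact and smoothed graphs are given on $\mathcal E$ by
$$
W_{ij}=\operatorname{ReLU}(u_{ij}(z)),\qquad \widehat W_{ij}=h_b(u_{ij}(\hat z)), \tag{3}
$$
where $z$ and $\hat z$ are chosen so that each graph has total weight $m$. Both numbers exist by the intermediate value theorem. DeLAMA searches for $\hat z$ by Newton steps, during which all agents hold the same value.

Note that: i) the first formula in (3) solves (2), because each entry uniquely minimizes $\lambda_3w^2+(\lambda_2\delta_{ij}+z)w$ over $w\ge0$, and the added terms $zw$ sum to the constant $zm$ on the feasible set; and ii) both graphs are symmetric for every value of the multiplier, because $\delta_{ij}=\delta_{ji}$.

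### 3.3 Lifelong Model Update

For a fixed graph $W$, the target $\Theta^*$ is defined by the first-order condition
$$
(A_i+2\lambda_1I)\theta_i^*+2\lambda_2\sum_j(W_{ij}+W_{ji})(\theta_i^*-\theta_j^*)=b_i,\qquad 1\le i\le N. \tag{4}
$$
With $B_i=A_i+(2\lambda_1+4\lambda_2d_i)I$, round $k$ of the model update solves
$$
B_i\theta_i^k=b_i+4\lambda_2\sum_jW_{ij}\theta_j^{k-1},\qquad 1\le i\le N. \tag{5}
$$

## 4 Theoretical Analysis

We state the result for the graph first and then the main theorem. Their proofs are independent.

**Convergence of solving $W$.** Theorem 2 of [1] bounds the smoothing error by $\frac{N\sqrt b}{2}\sqrt{1+1/C^2}$, where $C$ is a local lower bound on $h_b'$. The factor involving $C$ can be removed.

**Theorem 1.** *The graphs in (3) satisfy*
$$
\|W-\widehat W\|_F\le\frac{\sqrt{|\mathcal E|\,b}}{2}\le\frac{N\sqrt b}{2}.
$$

**Theorem 1** implies the bound of [1] for every value of $C$. Since $h_b'(v)\to0$ as $b\to0$ for each $v<0$, removing $C$ matters in the limit of interest. The proof is in **Appendix A.1**.

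**Convergence of solving $\Theta$.** Theorem 3 of [1] states that (5) needs $O(\log(1/\epsilon))$ rounds to reach $\|\Theta^k-\Theta^*\|_F^2\le\epsilon$. We prove it in the following explicit form.

**Theorem 2 (main theorem).** *Assume (1). Let $W$ be any symmetric collaboration graph, for example either graph in (3), and put $\kappa=\lambda_2\max_id_i/\mu$. Then (5) is well defined, (4) has a unique solution $\Theta^*$, and for every $\Theta^0$ and every $k\ge0$,*
$$
\|\Theta^k-\Theta^*\|_F^2\le(1+\kappa)\left(\frac{\kappa}{1+\kappa}\right)^k\|\Theta^0-\Theta^*\|_F^2. \tag{6}
$$
*In particular, for $\epsilon>0$, we have $\|\Theta^k-\Theta^*\|_F^2\le\epsilon$ whenever*
$$
k\ge(1+\kappa)\log\frac{(1+\kappa)\|\Theta^0-\Theta^*\|_F^2}{\epsilon}.
$$

**Theorem 2** applies even if the Newton steps are stopped early, since symmetry holds throughout. When the total weight is $m$, every degree is at most $m/2$. For convex losses and $\mu=\lambda_1>0$, this gives $\kappa\le\lambda_2m/(2\lambda_1)$, whatever the number of agents, the model dimension, the data and the timestamp. The proof is in **Appendix A.2**.

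## 5 A Worked Example

The proof in [1] ends by asserting that $\|\Theta^k-\Theta^*\|_F^2$ shrinks in every round. Its theorem does not require this, and it can fail. Growth of the Euclidean error on a star is observed in [3] for opinion dynamics. Here we realize it with DeLAMA's own initialization and learned graph.

### 5.1 Setup

Let the communication graph be a star with $\ell$ leaves, with the hub listed first. Take
$$
p=1,\quad A_i=\tfrac12,\quad\lambda_1=\lambda_2=\tfrac14,\quad m=2\ell,\quad(b_1,\dots,b_N)=(\ell+2,0,\dots,0).
$$
Local learning gives $\Theta^0=(\ell+2,0,\dots,0)$. All links have the same $\delta_{ij}$, so both graphs in (3) put weight $1$ on every link.

### 5.2 Quantitative Analysis

Substitution in (4) gives $\Theta^*=(2,1,\dots,1)$. By (5),
$$
\Theta^0-\Theta^*=(\ell,-1,\dots,-1),\qquad\Theta^1-\Theta^*=\left(-\tfrac{\ell}{\ell+1},\tfrac\ell2,\dots,\tfrac\ell2\right).
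$$
Hence
$$
\frac{\|\Theta^1-\Theta^*\|_F^2}{\|\Theta^0-\Theta^*\|_F^2}\ge\frac{\ell^3/4}{\ell^2+\ell}=\frac{\ell^2}{4(\ell+1)}.
$$
We see that: i) the ratio exceeds $1$ for $\ell=5$, that is, for six agents; and ii) with $\mu=\frac12$, inequality (6) bounds the ratio by $\kappa=\ell/2$. Thus (6) is tight at $k=1$ up to a factor $2+2/\ell$, and a prefactor of order $\kappa$ is necessary.

## 6 Related Work

### 6.1 Jacobi Iterations

Update (5) is a block Jacobi iteration, and its convergence also follows from classical theory. One route uses block diagonal dominance [4] and the maximum norm [5]. Another uses a decreasing quadratic form, as in Stein's criterion [6] and the Householder–John theorem. For the Friedkin–Johnsen iteration, which corresponds to $A_i+2\lambda_1I=I$, contraction in a degree-weighted norm is obtained in [3, Theorem 1] by similarity to a symmetric matrix.

Our proof follows the second route, and we claim no novelty for energy estimates or degree weights. It differs in two respects: i) the decrease is read off directly, with no spectral step; and ii) the local matrices may be any matrices satisfying (1), and need not commute.

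### 6.2 Decentralized Learning of Personal Models

Vanhaesebrouck et al. [7] study propagation of personal models with scalar confidence weights. Jakovetić et al. [8] derive convergence factors for Jacobi inner iterations with doubly stochastic weights. The closest work is that of Almeida and Xavier [2]. Specialized to (5), their argument gives
$$
\|\Theta^k-\Theta^*\|_F^2\le N\rho^{2k}\|\Theta^0-\Theta^*\|_F^2,\qquad\rho=\frac{2\kappa}{1+2\kappa}.
$$

Compared with that argument, ours: i) removes the lemma on inverse maps and the tracking of the worst agent; and ii) has prefactor $1+\kappa$ in place of $N$. Theirs also handles asynchronous updates and nonquadratic losses, and its asymptotic factor is better. Indeed $\rho^2\le\kappa/(1+\kappa)\le\rho$, where $\rho$ with $\mu=\lambda_1$ is the factor claimed for the squared error in [1].

### 6.3 Smoothing of Complementarity Conditions

The function $h_b$ is the Chen–Harker–Kanzow–Smale smoothing of the plus function; see [9]. The identity $h_b(v)(h_b(v)-v)=b/4$ is the standard link between this smoothing and interior-point methods [10].

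Our proof of Theorem 1 adapts the usual duality-gap computation on the central path [11, Section 11.2]. Unlike the proof in [1], it: i) never estimates $z-\hat z$; and ii) uses no derivative of $h_b$.

## 7 Conclusion

Both convergence guarantees for DeLAMA follow from subtracting two sets of equations and pairing the difference with the error. For the model update, this gives a direct proof of the logarithmic communication bound. For the graph, it gives an error bound that depends only on the number of links and the smoothing parameter.

## Appendix A: Proofs and Analysis

### A.1 Analysis of Theorem 1

*Proof.* For real $u,v$, put $r=\operatorname{ReLU}(u)$ and $s=h_b(v)$. The numbers $r$, $r-u$, $s$ and $s-v$ are nonnegative, with $r(r-u)=0$ and $s(s-v)=b/4$. Hence
$$
(s-r)^2-(s-r)(v-u)=(s-r)\big[(s-v)-(r-u)\big]=\frac b4-s(r-u)-r(s-v)\le\frac b4.
$$
Take $u=u_{ij}(z)$ and $v=u_{ij}(\hat z)$, and sum over $\mathcal E$. The difference $v-u$ is the same on every link, and the differences $s-r$ sum to $m-m=0$. The second term on the left therefore cancels, leaving $\|\widehat W-W\|_F^2\le|\mathcal E|b/4$. Finally, $|\mathcal E|\le N^2$. ∎

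### A.2 Analysis of Theorem 2

*Proof.* By (1), $B_i\succeq(2\mu+4\lambda_2d_i)I$, so (5) is well defined. Suppose that $x=(x_i)$ and $y=(y_i)$ satisfy
$$
B_ix_i=4\lambda_2\sum_jW_{ij}y_j\quad\text{for all }i. \tag{7}
$$
Multiply by $x_i^\top$ and sum over $i$. Since $2x_i^\top y_j\le\|x_i\|^2+\|y_j\|^2$ and $W$ is symmetric and nonnegative,
$$
\sum_i(2\mu+4\lambda_2d_i)\|x_i\|^2\le4\lambda_2\sum_{i,j}W_{ij}\,x_i^\top y_j\le2\lambda_2\sum_id_i\left(\|x_i\|^2+\|y_i\|^2\right).
$$
Collecting the terms in $x$ and using $\lambda_2d_i\le\kappa\mu$, we get
$$
V(x):=\sum_i(\mu+\lambda_2d_i)\|x_i\|^2\le\sum_i\lambda_2d_i\|y_i\|^2\le\frac{\kappa}{1+\kappa}V(y). \tag{8}
$$

By symmetry of $W$, (4) says that $\Theta^*$ is a fixed point of (5). Its homogeneous system is (7) with $y=x$, for which (8) forces $x=0$. The square linear system (4) thus has exactly one solution.

Subtracting the fixed-point equation from (5) gives (7) with $x=\Theta^k-\Theta^*$ and $y=\Theta^{k-1}-\Theta^*$. Iterating (8) and using $\mu\|x\|_F^2\le V(x)\le\mu(1+\kappa)\|x\|_F^2$ yields (6). The number of rounds follows from $\kappa/(1+\kappa)\le e^{-1/(1+\kappa)}$. ∎
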